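# Critical Temperature and Intermittent Search in the Full Adaptation Dynamics of Self-Organizing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-organizing neural networks (SONN) for assignment problems alternate Hebbian learning with softmax renormalization. Near a critical temperature they have been observed to search intermittently through many optimal solutions. Existing theory treats the renormalization step in isolation. We analyze the full dynamics, with $N\ge3$ outputs presented uniformly at random with replacement.

We give a formula for a temperature $T_*(N,\varepsilon)$ at or below which a firmly established assignment survives every sequence of competing updates of rate at most $\varepsilon<1$, whatever the cost function. For fixed $\varepsilon>0$ it lies $N^{-(1-\varepsilon)+o(1)}$ below the first bifurcation temperature of the softmax map, above which no assignment survives. If the updates are independent with a fixed finite law while an assignment is held, and their largest competing rate is $\varepsilon>0$, then $T_*$ is the exact critical temperature. The mean lifetime is then $\exp((\kappa+o(1))/\sqrt{T-T_*})$, with $\kappa$ explicit.

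Finally, we prove that intermittent search occurs for a class of permutation problems that includes $N$-queens ($N\ge5$) and Hamiltonian cycle. This result concerns rules that use the decoded assignment, with a large winner rate and small neighbor rates that depend on quality. On solvable instances, just above $T_*$, a single run almost surely visits every solution infinitely often. The fraction of time it spends away from exact solutions tends to zero as $T\downarrow T_*$.

## 1 Introduction

The self-organizing neural network (SONN) of Smith (1995) solves 0-1 assignment problems by competition and cooperation. When an output is presented, the cheapest unit and its neighbors strengthen their weights to that output. A softmax map with temperature $T$ then returns all weight vectors to the simplex (Guerrero et al., 2002).

Kwok and Smith (2005) discovered that, at a particular fixed temperature, the network rests at an optimal solution for a long time, leaves it in a short burst, and settles at another. One of their runs produced all 92 solutions of the 8-queens problem. They conjectured that this temperature is tied to the symmetry breaking bifurcation of the iterated softmax map.

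Tiňo (2007) located the equilibria of that map and approximated the bifurcation temperature $T_E$. Tiňo (ms.), which is our starting point, determined all their bifurcations and stability types. Both analyses omit the Hebbian step, and the model of Kwok and Smith (2004) omits cooperation. Tiňo (ms.) leaves two problems open: a theory of the full dynamics, and an explanation of the part played by the winner's neighborhood. Softmax alone cannot settle them, since its stable equilibria are never left and do not depend on the problem being solved.

We address both problems for $N\ge3$ outputs sampled uniformly with replacement.

- **The critical temperature** (theorem 4.3). For any cost function and any rule whose competing rates are at most $\varepsilon<1$, an assignment can be held forever if $T\le T_*(N,\varepsilon)$. It is lost almost surely if $T>T_E$. For fixed $\varepsilon>0$ the gap between these temperatures is $N^{-(1-\varepsilon)+o(1)}$. This proves a quantitative form of the Kwok–Smith conjecture for the full network.
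- **Lifetimes** (theorem 5.1). Suppose that the updates are independent with a fixed finite law while an assignment is held, and that the largest competing rate is $\varepsilon\in(0,1)$. Then $T_*(N,\varepsilon)$ is the exact threshold, and we find the mean lifetime just above it up to a constant factor. The strength of cooperation fixes the threshold. The size of the neighborhood enters through the base of the exponential lifetime law.
- **Intermittent search** (theorem 6.1). Consider a solvable permutation problem with pairwise conflicts, subject to a mild compatibility condition. For rules satisfying conditions (R1)–(R3) of section 6, with a large winner rate and small neighbor rates, the network finds a solution and keeps it at temperatures just below $T_*$. Just above $T_*$ it visits all solutions and spends almost all its time at them.

The main tool is a majorization inequality. It shows that the most damaging input sequence is the repeated reinforcement of a single wrong output, which reduces the stability of the coupled random system to a map of the plane.

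Some ingredients are classical. The inverse square root passage time near a saddle-node is due to Pomeau and Manneville (1980). Lifetimes exponential in that passage time occur in the superpersistent transients of Grebogi et al. (1985). Zmarrou and Homburg (2007) proved superpolynomial escape times at bifurcations of random diffeomorphisms. Search guarantees are known for other architectures: the network of Mostafa et al. (2015) has only solutions as fixed points, and that of Jonke et al. (2014) samples a designed Boltzmann distribution. We know of no earlier such result for SONN.

Sections 2 and 3 introduce the network and the driven softmax map. Sections 4, 5 and 6 contain the three results. We discuss them in section 7 and conclude in section 8.

## 2 Self-Organizing Neural Network with softmax weight renormalization

We follow the formulation in Tiňo (ms.). There are $M$ units and $N\ge3$ outputs. Unit $i$ has a weight vector $\mathbf w_i$ in the standard simplex $S_{N-1}\subset\mathbb R^N$. Write

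$$\lambda=1/T,\qquad E(u)=e^{\lambda u},\qquad F_l(\mathbf w)=\frac{E(w_l)}{\sum_kE(w_k)}.$$

One adaptation step proceeds as follows.

1. An output $j$ is drawn uniformly, independently of the past.
2. The units are ranked by partial costs $V(i,j)$, which may depend on the weights and may be noisy. Ties are broken at random. The first unit is the *winner*, and the next $L$ units form its *neighborhood*.
3. Each unit receives a rate $\eta_i\in[0,1]$, which is zero except for the winner and its neighborhood. The weights are updated by $w_{i,j}\leftarrow w_{i,j}+\eta_i(1-w_{i,j})$.
4. Every weight vector is renormalized, $\mathbf w_i\leftarrow\mathbf F(\mathbf w_i)$.

We call the specification of steps 2 and 3 the *rule*. A unit that receives the *input* $(j,\eta)$ moves by the map

$$H_{j,\eta}(\mathbf w)=\mathbf F(\hat{\mathbf w}),\qquad \hat{\mathbf w}=\mathbf w+\eta(1-w_j)\mathbf e_j .$$

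Unit $i$ is *committed* to $j$ if $w_{i,j}>1/2$. The commitments form a partial assignment $\mathcal A$. The network *holds* an assignment $\sigma$ if every unit $i$ is committed to $\sigma(i)$. An input to unit $i$ with $j\ne\sigma(i)$ is then called *competing*. The *lifetime* $\Theta$ is the first time at which $\sigma$ is not held.

## 3 Driven iterative softmax

### 3.1 Notation and background material

The logarithmic mean $\operatorname{lm}(x,b)=(x-b)/\ln(x/b)$ is homogeneous and increasing in both arguments, and it is smaller than $(x+b)/2$. We use the following facts from Tiňo (ms., theorem 4.2 and eqs. (22), (24)). The maximum

$$T_E=\max_{1/N<x<1}\operatorname{lm}\Big(x,\frac{1-x}{N-1}\Big)$$

exceeds $1/N$ and is attained at a unique point $\gamma$. With $\gamma_2=(1-\gamma)/(N-1)$, the vector $(\gamma,\gamma_2,\dots,\gamma_2)$ is a fixed point of $\mathbf F$ at $T_E$, and

$$\gamma(1-\gamma)=T_E(N-1)/N. \tag{1}$$

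When studying one unit we label its own output as 1. Fix $\varepsilon\in[0,1)$ and put

$$y(u)=\varepsilon+(1-\varepsilon)u,\qquad G=H_{2,\varepsilon}.$$

We abbreviate $(x,a,b,\dots,b)\in S_{N-1}$ to $(x,a,b)$. The map $G$ preserves this form and the inequality $a\ge b$.

### 3.2 Three comparison lemmas

For $s\in[0,1]$ define the increasing functions

$$f_s(u)=\frac{E(u)}{E(u)+(N-1)E\big(\frac{1-u+su}{N-1}\big)},\qquad f=f_0 .$$

They decrease with $s$. Moreover $f(1/N)=1/N$ and $f(1)<1$. For $1/N<u<1$ we have $f(u)<u$ exactly when $T>\operatorname{lm}(u,\frac{1-u}{N-1})$.

**Lemma 3.1** *If $l\neq j$, then coordinate $l$ of $H_{j,\eta}(\mathbf w)$ is at most $f_\eta(w_l)$.*

Proof: The other coordinates of $\hat{\mathbf w}$ sum to $1-w_l+\eta(1-w_j)\ge1-w_l+\eta w_l$. Apply Jensen's inequality to them. *Q.E.D.*

Put $q_l(\mathbf w)=w_l/w_1$ for $l\ge2$. Write $\mathbf w\preceq\mathbf v$ if $q_l(\mathbf w)\le q_l(\mathbf v)$ for all $l$. This implies $w_1\ge v_1$.

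**Lemma 3.2** *Where all $q_l<1$, the Jacobian of $G$ in the coordinates $q_l$ has strictly positive entries. In particular $G$ preserves $\preceq$ there.*

Proof: With $\eta_2=\varepsilon$ and $\eta_l=0$ for $l>2$, the new ratios are

$$q_l'=E\Big(\eta_l-\frac{1-(1-\eta_l)q_l}{1+\sum_kq_k}\Big).$$

All their partial derivatives are positive in the stated region. *Q.E.D.*

The next lemma compares arbitrary inputs with $G$. For $\mathbf v=(x,a,b)$ let

$$\mathcal D(\mathbf v)=\Big\{\mathbf w\in S_{N-1}:\ \sum_{l\in U}w_l\le a+(|U|-1)b\ \text{ for all nonempty }U\subseteq\{2,\dots,N\}\Big\}.$$

Every $\mathbf w\in\mathcal D(\mathbf v)$ has $w_1\ge x$. If $a\ge b$, the set contains every $\mathbf w$ with $w_2,\dots,w_N\le b$.

**Lemma 3.3** *Let $\mathbf v=(x,a,b)$ with $x>a\ge b>0$. Suppose that $\varepsilon=0$ or*

$$\lambda(1-a)>-\varepsilon^{-1}\ln(1-\varepsilon). \tag{2}$$

*Let $\mathbf w\in\mathcal D(\mathbf v)$, and let $(j,\eta)$ be an input with $j=1$ or $\eta\le\varepsilon$. Then $H_{j,\eta}(\mathbf w)\in\mathcal D(G(\mathbf v))$.*

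*If $\varepsilon>0$ and the image satisfies one of the inequalities defining $\mathcal D(G(\mathbf v))$ with equality, then $j\ne1$, $\eta=\varepsilon$ and $w_j=a$.*

Proof: Fix $U$ with $|U|=k$. The new weights in $U$ sum to $X/(X+Y)$, where $X=\sum_{l\in U}E(\hat w_l)$ and $Y=\sum_{l\notin U}E(\hat w_l)$. The required bound is $X_0/(X_0+Y_0)$, where

$$X_0=E(y(a))+(k-1)E(b),\qquad Y_0=E(x)+(N-1-k)E(b).$$

It suffices to show that $Y\ge Y_0$ and $X\le X_0$.

We have $\hat w_l\ge w_l$. Using the tangent to $E$ at $x$ for $l=1$, and the tangent at $b$ for the other $l\notin U$, we get

$$Y-Y_0\ge\big(E'(x)-E'(b)\big)(w_1-x)+E'(b)\Big(\sum_{l\notin U}w_l-x-(N-1-k)b\Big).$$

Both terms are nonnegative because $\mathbf w\in\mathcal D(\mathbf v)$.

To bound $X$ we may assume that $j\in U$ and $\eta=\varepsilon$. Any other input gives a value of $X$ no larger than such an input does, and strictly smaller if $\varepsilon>0$. Now $X$ is a convex, strictly increasing function of $(w_l)_{l\in U}$.

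This vector is weakly majorized by $(a,b,\dots,b)\in\mathbb R^k$. It therefore lies coordinatewise below a convex combination of permutations of $(a,b,\dots,b)$ (Marshall et al., 2011, chapters 2 and 5). The permutation with $a$ in position $j$ gives $X=X_0$. The others give $X=X_0-h(a)+h(b)$, where $h(u)=E(y(u))-E(u)$.

If $\varepsilon=0$, then $h=0$. Otherwise (2) gives

$$h'(u)=\lambda E(u)\big[(1-\varepsilon)e^{\lambda\varepsilon(1-u)}-1\big]>0\qquad(0\le u\le a).$$

Hence $X\le X_0$. For $\varepsilon>0$, equality forces $(w_l)_{l\in U}$ to be the permutation with $a$ in position $j$. *Q.E.D.*

## 4 Critical temperature of the full dynamics

Define

$$T_*(N,\varepsilon)=\sup\ \min\left\{\frac{x-\varepsilon-(1-\varepsilon)a}{\ln(x/a)},\ \frac{x-b}{\ln(x/b)}\right\}, \tag{3}$$

where the supremum is over $0<a,b<x$ with $x+a+(N-2)b=1$. It is positive, as one sees by taking $x$ close to 1. Monotonicity of $\operatorname{lm}$ gives $T_*(N,0)=T_E$.

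### 4.1 Equilibria of the driven map

A fixed point $(x,a,b)$ of $G$ with $x>a\ge b$ will be called a *retaining equilibrium*. Put $d_2=1-\varepsilon$ and $d_l=1$ for $l\ne2$.

**Theorem 4.1** *Let $\varepsilon\in[0,1)$ and $T_*=T_*(N,\varepsilon)$.*

1. *A retaining equilibrium exists if and only if $T\le T_*$. For such $T$ there is one with $x>1/2$.*
2. *At $T_*$ there is exactly one, $\mathbf v_*=(x_*,a_*,b_*)$. Denoting its coordinates by $v_l$, the numbers $c_l=v_l/(1-\lambda d_lv_l)$ satisfy*
$$c_1<0<c_2,\dots,c_N,\qquad\sum_lc_l=0,\qquad\sum_lc_l^3/v_l^2>0 .$$
3. *$T_*$ is strictly decreasing in $\varepsilon$. As $\varepsilon\to0$ we have $T_*\to T_E$ and $\mathbf v_*\to(\gamma,\gamma_2,\gamma_2)$.*

Proof: Let $\varphi(u)=\ln u-\lambda u$ and $\psi(u)=\ln u-\lambda y(u)$. Both are strictly concave, and $\psi\le\varphi$ on $(0,1]$. A point $(x,a,b)$ of the simplex is fixed exactly when $\varphi(x)=\psi(a)=\varphi(b)$.

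Call a triple with $0<a,b<x\le1$ *admissible* if

$$\psi(a)\ge\varphi(x),\qquad\varphi(b)\ge\varphi(x). \tag{4}$$

This says that both quotients in (3) are at least $T$, and it forces $x>T$. The *mass* of the triple is $x+a+(N-2)b$.

*Existence.* Take an admissible triple of mass 1. For $x'\in[x,1]$ let $a'$ and $b'$ be the smallest roots of $\psi(a')=\varphi(x')$ and $\varphi(b')=\varphi(x')$. They are continuous in $x'$ and satisfy $b'\le a'\le a$ and $b'\le b$. The mass of $(x',a',b')$ is at most 1 at $x'=x$ and exceeds 1 at $x'=1$. So there is a retaining equilibrium with $x'\ge x$.

This proves existence for $T<T_*$, and (3) excludes $T>T_*$. At $T_*$, for $\varepsilon=0$, use $(\gamma,\gamma_2,\gamma_2)$. For $\varepsilon>0$ take a limit of retaining equilibria. It is a fixed point with $x\ge a\ge b>0$, and $x=a$ would imply $y(a)=a$, which is impossible.

*Position at $T_*$.* Now let $T=T_*$. No triple of mass 1 satisfies both inequalities (4) strictly. Consequently no admissible triple has mass below 1, since raising $x$ would produce such a triple.

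Any retaining equilibrium has $\varphi'(x)<0<\varphi'(b)$. It also has $\psi'(a)>0$, because otherwise moving a little mass from $a$ to $x$ would make both inequalities strict. It therefore lies on the curve

$$\varphi(x)=\psi(a)=\varphi(b)=\mu,\qquad \varphi'(x)<0<\psi'(a),\ \varphi'(b),\qquad a<x<1,$$

where $\mu$ ranges over an open interval. The mass $m(\mu)$ is at least 1 along this curve, so each equilibrium is a critical point of $m$. With $v_l$ and $c_l$ evaluated along the curve, differentiation gives

$$m'=\sum_lc_l,\qquad m''=\sum_lc_l^3/v_l^2 .$$

*Convexity at critical points.* On the curve, $T=\operatorname{lm}(x,b)$ gives $\lambda(x+b)>2$. Also

$$\lambda=\frac{\ln(x/a)}{x-y(a)}>\frac{2(x-a)}{(x+a)(x-y(a))}\ge\frac2{x+(1-\varepsilon)a}.$$

The last step reduces to $\varepsilon(1-a)(x+a)\ge\varepsilon a(x-a)$. Thus $0<1-\lambda d_lv_l<\lambda x-1$ for $l\ge2$. It follows that $c_l>v_l/(\lambda x-1)$ for $l\ge2$, while $c_1=-x/(\lambda x-1)$.

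At a critical point we therefore have $x>s$, where $s=\sum_{l\ge2}v_l$. By Hölder's inequality,

$$\sum_{l\ge2}\frac{c_l^3}{v_l^2}\ge\frac{|c_1|^3}{s^2}>\frac{|c_1|^3}{x^2}.$$

So $m''>0$ at every critical point, and there can be only one. This proves part 2 and shows that $x_*>1/2$. Since $\mathbf v_*$ is admissible for all $T\le T_*$, the existence argument completes part 1.

*Dependence on $\varepsilon$.* If $\varepsilon$ is lowered, $\mathbf v_*$ satisfies the first inequality of (4) strictly. Slightly lowering $a$ and raising $x$ makes both strict, so $T_*$ increases. Inserting $(\gamma,\gamma_2,\gamma_2)$ into (3) gives $T_*\to T_E$ as $\varepsilon\to0$. Any limit point of $\mathbf v_*$ is a fixed point with $x\ge1/2$ and $a\ge b>0$. It is retaining, so it equals $(\gamma,\gamma_2,\gamma_2)$ by uniqueness. *Q.E.D.*

In particular, $\gamma>1/2$.

**Lemma 4.2** *For $\varepsilon\in(0,1)$, every retaining equilibrium satisfies (2).*

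Proof: We have $\lambda=\ln(x/a)/(x-y(a))$ and $a<y(a)<x<1-a$. The quotient decreases in $x$ on $x>y(a)$, so replacing $x$ by $1-a$ lowers it. Put $t=a/(1-a)$. Then $1-a-y(a)=(1-a)(1-\varepsilon-t)$, whence $t<1-\varepsilon$. Since $-\ln t/(1-t)$ is decreasing,

$$\lambda(1-a)>\frac{-\ln t}{1-\varepsilon-t}>\frac{-\ln t}{1-t}>\frac{-\ln(1-\varepsilon)}{\varepsilon}.$$

*Q.E.D.*

### 4.2 Arbitrary cost functions

In the next theorem the rates may depend in any way on the weights and on the history.

**Theorem 4.3** *Let $\sigma$ be an assignment.*

1. *Suppose that competing rates are at most $\varepsilon<1$ whenever $\sigma$ is held, and that $T\le T_*(N,\varepsilon)$. Then there is a set of states with nonempty interior from which $\sigma$ is held forever, for every sequence of presented outputs.*
2. *If $T>T_E$, then $\Theta<\infty$ almost surely, for every rule and every initial state.*
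3. *For fixed $\varepsilon\in(0,1)$ and $N\to\infty$,*
$$T_E-T_*(N,\varepsilon)=N^{-(1-\varepsilon)+o(1)}.$$

Proof:

1. Choose a retaining equilibrium $\mathbf v$ with $x>1/2$. Place each $\mathbf w_i$ in $\mathcal D(\mathbf v)$, with $\sigma(i)$ relabeled as 1. By lemmas 3.3 and 4.2 it never leaves this set.

2. For $T>T_E$ the iterates $f^n(1)$ decrease to $1/N$. Choose $n$ with $f^n(1)<1/2$. Almost surely there are $n$ consecutive steps in which $\sigma(1)$ is not presented. By lemma 3.1, unit 1 is not committed to $\sigma(1)$ at the end of them.

3. We have $T_E\le\operatorname{lm}(1,1/N)\le1/\ln N$. The trial value $x=1-1/\ln N$ then gives $T_E\sim1/\ln N$. By (1) and $\gamma>1/2$, also $1-\gamma\sim1/\ln N$.

   For $0<\theta<1-\varepsilon$, insert $x=\gamma$ and $a=N^{-\theta}$ into (3). The first quotient is asymptotic to $(1-\varepsilon)/(\theta\ln N)$, so it eventually exceeds $T_E$. Since $b\ge\gamma_2(1-a/(1-\gamma))$, the second is at least $T_E(1-a/(1-\gamma))$. Hence $T_E-T_*=O(N^{-\theta})$.

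   Conversely, let $(x,a,b)=\mathbf v_*$ and $\lambda=1/T_*\sim\ln N$. Then
   $$a=xe^{\lambda(y(a)-x)}\ge\tfrac12e^{-\lambda(1-\varepsilon)}=N^{-(1-\varepsilon)+o(1)}.$$
   Put $\bar b=(1-x)/(N-1)$. Then $b\le\bar b\le1/N$ and $\ln(\bar b/b)\ge(\bar b-b)/\bar b\ge a-b$. For $u\in[b,\bar b]$ and large $N$,
   $$\frac{\partial\ln\operatorname{lm}(x,u)}{\partial\ln u}=\frac1{\ln(x/u)}-\frac u{x-u}\ge\frac{T_*}2 .$$
   As $T_E\ge\operatorname{lm}(x,\bar b)$ and $T_*=\operatorname{lm}(x,b)$, we obtain $\ln(T_E/T_*)\ge T_*(a-b)/2$. This is the matching lower bound.

*Q.E.D.*

## 5 Stability analysis and lifetimes of assignments

Call a rule *stationary at $\sigma$* if the following holds. Whenever $\sigma$ is held, the presented output and the vector of rates have, conditionally on the past, a fixed law with finite support that does not depend on $T$. This is the case, for example, when costs and rates are functions of the decoded assignment $\mathcal A$.

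Let $\varepsilon(\sigma)$ be the largest competing rate under this law, and let

$$p(\sigma)=\max_{i,\ j\ne\sigma(i)}\mathbb P\big(\text{unit } i\text{ receives the input }(j,\varepsilon(\sigma))\big)\le1/N .$$

A unit is *$z$-firm at $j$* if all its other weights are at most $z$. A state is *$z$-firm for $\sigma$* if each unit $i$ is $z$-firm at $\sigma(i)$.

Let $\tau(T)$ be the first time at which the orbit $G^t(\mathbf e_1)$ has first coordinate at most $1/2$. In the notation of theorem 4.1, put

$$P=\sum_l\frac{c_l^3}{v_l^2},\qquad Q=\sum_ld_lc_l^2,\qquad R=c_2\big(x_*-y(a_*)\big)+(N-2)c_3(x_*-b_*).$$

All three are positive. Set

$$K=\pi Q\sqrt{2/(PR)}. \tag{5}$$

**Theorem 5.1** *Let the rule be stationary at $\sigma$, with $\varepsilon=\varepsilon(\sigma)\in(0,1)$ and $p=p(\sigma)$. Put $T_*=T_*(N,\varepsilon)$.*

1. *There is a state from which $\sigma$ is held forever with positive probability if and only if $T\le T_*$.*
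2. *Fix $0<z<b_*$. There are $C,\delta_0>0$ such that, for $T_*<T<T_*+\delta_0$ and every initial state that is $z$-firm for $\sigma$,*
$$C^{-1}p^{-\tau(T)}\le\mathbb E\,\Theta\le Cp^{-\tau(T)}.$$
3. *As $T\downarrow T_*$ we have $\tau(T)\sim K/\sqrt{T-T_*}$. Hence, for these initial states,*
$$\ln\mathbb E\,\Theta\sim\frac{K\ln(1/p)}{\sqrt{T-T_*}} .$$

Proof: Put $\delta=T-T_*$. A *run* is a block of consecutive inputs to one unit that all equal $(j,\varepsilon)$ for the same competing output $j$.

*Step 1: a run of length $\tau$ destroys the assignment.* By lemma 3.2, the orbit of $\mathbf e_1$ increases in the order $\preceq$ as long as its first coordinate exceeds $1/2$. If this lasted forever, the orbit would converge to a retaining equilibrium. So $\tau<\infty$ for $T>T_*$.

Every committed weight vector satisfies $\mathbf w\succeq\mathbf e_1$. By lemma 3.2 again, it loses its commitment during any run of length $\tau$. The mean waiting time for $\tau$ consecutive successes of probability $p$ is $\sum_{k=1}^\tau p^{-k}\le2p^{-\tau}$. This proves the upper bound in part 2 and, together with theorem 4.3, part 1. It also shows that $\Theta$ has geometric tails, uniformly in the initial state.

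*Step 2: the saddle-node.* At $(\mathbf v_*,T_*)$ the Jacobian of $G$ is $\lambda\Gamma D$, where

$$\Gamma=\operatorname{diag}(\mathbf v_*)-\mathbf v_*\mathbf v_*',\qquad D=\operatorname{diag}(d_l).$$

The identities $\lambda d_lc_l=c_l/v_l-1$ and $\sum_lc_l=0$ give $\lambda\Gamma D\mathbf c=\mathbf c$. So $\mathbf c$ and $D\mathbf c$ are right and left eigenvectors with eigenvalue 1.

Restrict $G$ to the plane of vectors $(x,a,b)$. In the coordinates $(a/x,b/x)$ its Jacobian is a positive matrix, and $\mathbf c$ is a positive vector. By the Perron–Frobenius theorem the other eigenvalue has modulus below 1.

The center manifold theorem with a parameter (Kuznetsov, 2004, chapter 5) now provides a $C^3$ family of locally invariant curves

$$\mathbf v_T(\xi)=\mathbf v_*+\xi\mathbf c+O(\xi^2+|\delta|),\qquad G(\mathbf v_T(\xi))=\mathbf v_T(g_T(\xi)),$$

parametrized by $\xi=(D\mathbf c)'(\mathbf v-\mathbf v_*)/Q$.

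The second derivative of $G$ along $\mathbf c$ has coordinates $c_l^2/v_l-v_l\sum_kc_k^2/v_k$. Its product with $D\mathbf c$ is $T_*P$. The derivative in $T$ is $-\lambda^2\Gamma\hat{\mathbf v}_*$. Its product with $D\mathbf c$ is $-\lambda\mathbf c'\hat{\mathbf v}_*=\lambda R$. Therefore

$$g_T(\xi)=\xi+\alpha_1\delta+\alpha_2\xi^2+O(|\xi|^3+|\xi\delta|+\delta^2),\qquad\alpha_1=\frac R{T_*Q},\quad\alpha_2=\frac{T_*P}{2Q}.$$

We will fix a small $r>0$ and then take $\delta>0$ small. Along the relevant part of the curve we may then assume the following:

- $x>1/2$, $a>b>z$, and (2) holds;
- $g_T$ is increasing and $g_T(\xi)>\xi$;
- $a$ and $b$ increase with $\xi$, so the points $\mathbf v_T(\xi)$ increase in $\preceq$ and the sets $\mathcal D_T(\xi)=\mathcal D(\mathbf v_T(\xi))$ are nested.

Let $n$ be the first time at which $g_T^n(-r)>r$. Each iteration increases $\int d\xi/(\alpha_1\delta+\alpha_2\xi^2)$ by $1+O(|\xi|+\delta)$. For each fixed $r'>0$, only boundedly many iterates have $|\xi|>r'$. Hence

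$$n\sim\frac{\pi}{\sqrt{\alpha_1\alpha_2\delta}}=\frac K{\sqrt\delta}.$$

*Step 3: $\tau=n+O(1)$.* Since $\mathbf e_1\in\mathcal D_T(-r)$, lemma 3.3 gives $\tau\ge n$.

At $T_*$ the orbit of $\mathbf e_1$ is increasing and bounded by $\mathbf v_*$, so it converges to $\mathbf v_*$. By continuity there is a fixed $t_0$ such that $G^{t_0}(\mathbf e_1)\succeq\mathbf v_T(-r)$ for all small $\delta$.

At $T_*$ the orbit of $\mathbf v_{T_*}(r)$ is also increasing as long as $x\ge1/2$. It cannot converge in that region, because $\mathbf v_*$ is the only retaining equilibrium. So it reaches $x<1/2$ after some number $t_1$ of steps. By continuity the same holds for $\mathbf v_T(r)$ when $\delta$ is small. Lemma 3.2 gives $\tau\le t_0+n+t_1$, which proves the asymptotics of $\tau$.

*Step 4: an interrupted run loses its progress.* Call two consecutive inputs a *broken pair* if they do not form a run. We claim that, for small $r$ and $\delta$,

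$$\text{every broken pair maps }\mathcal D_T(r)\text{ into }\mathcal D_T(-r). \tag{6}$$

First take $T=T_*$ and start in $\mathcal D(\mathbf v_*)$. Suppose that after two inputs some inequality defining $\mathcal D(\mathbf v_*)$ is an equality. By lemma 3.3 the second input is a competing input $(j,\varepsilon)$, and $w_j=a_*$ just before it. But $w_j=a_*$ is itself such an equality, with $U=\{j\}$. So the first input is also a competing input $(j',\varepsilon)$. The proof of lemma 3.3 shows that $j'\in U$, that is, $j'=j$.

Thus after a broken pair all the inequalities are strict. There are finitely many pairs and $\mathcal D(\mathbf v_*)$ is compact, so (6) follows by continuity.

*Step 5: the lower bound.* A $z$-firm unit starts in $\mathcal D_T(-r)$. We show by induction that it stays in $\mathcal D_T(r)$ as long as it has received no run of length $n$.

At time $t$, let $t'$ be the time at which the last broken pair ended, or $t'=0$ if there was none. By (6) and the induction hypothesis, the unit was in $\mathcal D_T(-r)$ at time $t'$. The absence of a run of length $n$ gives $t-t'<n$. By lemma 3.3 the unit is now in $\mathcal D_T(g_T^{t-t'}(-r))\subseteq\mathcal D_T(r)$.

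So $\sigma$ cannot be lost before some unit has received a run of length $n$. A union bound gives $\mathbb P(\Theta\le t)\le tMNp^n$. Hence $\mathbb E\Theta\ge p^{-n}/(4MN)$, and step 3 completes the proof. *Q.E.D.*

### 5.1 The role of the neighborhood

Let $M=N$ and let $\sigma$ be a permutation. Suppose that, while $\sigma$ is held, each output is won by its own unit and all neighbors receive the rate $\varepsilon\in(0,1)$.

If $L=0$, there are no competing updates of positive rate, and theorem 4.3 gives the critical temperature $T_E$. For every $L\ge1$, under a stationary rule, the critical temperature drops to $T_*(N,\varepsilon)$, independently of $L$. If the neighborhood is a uniformly random set of $L$ losers, then $p=L/(N(N-1))$, and the mean lifetime is within a constant factor of

$$\big(N(N-1)/L\big)^{\tau(T)}. \tag{7}$$

The threshold $1/2$ in the definition of commitment can be replaced by any $\theta\in[1/2,x_*)$ without changing the proof. This lets theorem 5.1 cover costs that are linear in the undecoded weights. For example, take $L=N-1$, the same constant neighbor rate, a constant winner rate, and

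$$V(i,j)=B(1-w_{i,j})+\sum_{k\ne i}\sum_lu_{ij,kl}\,w_{k,l},\qquad u_{ij,kl}\in[0,1].$$

If $B(2\theta-1)>N-1$, each output is won by its own unit while $\sigma$ is held. The rule is then stationary at $\sigma$.

## 6 Intermittent search

### 6.1 Problems and rules

Let $M=N$. A *conflict problem* is a symmetric relation of conflict between cells $(i,j)$ and $(k,l)$ with $i\ne k$. Any two cells with the same output conflict. A *solution* is an assignment with no conflicting cells, and so is a permutation. We assume that

**(C)** a solution exists, and each cell is compatible with at least two cells of every other unit.

An output is *vacant* if no unit is committed to it. It is *settled* if exactly one unit is committed to it and that commitment conflicts with no other.

We consider rules in which the winner, the neighborhood and the rates have a finitely supported law that depends only on $\mathcal A$ and on the presented output $j$. Such rules are stationary at every assignment. We require three further properties.

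**(R1)** The winner receives the rate $\beta$. If some units are committed to $j$, the winner is one of them. If $j$ is vacant, each unit $i$ whose cell $(i,j)$ conflicts with no commitment of another unit wins with positive probability.

**(R2)** $L\ge2$. If at most one unit is committed to $j$ then, given the winner, every set of $L$ other units is the neighborhood with positive probability.

**(R3)** Neighbors receive the rate $\varepsilon$ if $j$ is settled, and rates in $[\varepsilon_1,\varepsilon_2]$ otherwise.

Condition (R2) is automatic for $L=N-1$. Section 6.3 gives explicit rules with all three properties. Put

$$\beta_0=\gamma+T_E\ln(1/\gamma).$$

Since $T_E<\gamma$ and $\gamma\ln(1/\gamma)<1-\gamma$, we have $\beta_0<1$.

**Theorem 6.1** *Let $N\ge3$ and $\beta\in[\beta_0,1]$. There is $\varepsilon_2>0$ such that for every $\varepsilon_1\in(0,\varepsilon_2]$ there is $\varepsilon_0\in(0,\varepsilon_1)$ with the following property.*

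*Take a conflict problem satisfying (C) and a rule as above satisfying (R1)–(R3), with $0<\varepsilon<\varepsilon_0$. Put $T_*=T_*(N,\varepsilon)$. Then there are $C,\delta_0>0$ such that the following holds from every initial state.*

1. *If $T_*-\delta_0<T\le T_*$, then almost surely the network eventually holds one solution forever. The expected time until this happens is at most $C$.*

2. *If $T_*<T<T_*+\delta_0$, then almost surely every solution is entered and left infinitely often. Put*
$$\Lambda_\sigma=p(\sigma)^{-\tau(T)},\qquad\Lambda=\sum_{\text{solutions }\sigma}\Lambda_\sigma\ge N^{\tau(T)} .$$
*Almost surely, as $t\to\infty$, all limit points of the fraction of the first $t$ steps spent at the solution $\sigma$ lie in $[C^{-1}\Lambda_\sigma/\Lambda,\ C\Lambda_\sigma/\Lambda]$. All limit points of the fraction spent at no solution lie in $[C^{-1}/\Lambda,\ C/\Lambda]$.*

For $L=N-1$ every solution has $p(\sigma)=1/N$. Each solution then keeps a share of the time that is bounded away from zero as $T\downarrow T_*$. The share spent away from solutions is

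$$\exp\Big(-\frac{K\ln N+o(1)}{\sqrt{T-T_*}}\Big).$$

### 6.2 Bursts

We first describe the response of a single unit.

**Lemma 6.2** *Given $N$ and $\beta\in[\beta_0,1]$, there are $\varepsilon_2\in(0,\beta)$, an integer $n_0$ and $z\in(0,\gamma_2)$ with the following property. For every $\varepsilon_1\in(0,\varepsilon_2]$ there is an integer $n_1$ such that, for all $T$ close enough to $T_E$:*

- *(a) A weight $w_l\le1/2$ stays at most $1/2$, unless the input is $(l,\eta)$ with $\eta>\varepsilon_2$.*
- *(b) A weight $w_l>1/2$ stays above $1/2$ under the input $(l,\beta)$.*
- *(c) After $n_0$ consecutive inputs $(l,\beta)$, any unit is $z$-firm at $l$. It remains so during $Nn_0$ further inputs of rate at most $\varepsilon_2$.*
- *(d) Suppose that output $l$ is not presented during $2n_1+1$ steps, and that the unit receives a rate of at least $\varepsilon_1$ in the middle step. Then $w_l<1/2$ at the end.*

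Proof: We prove strict inequalities at $T=T_E$, using rate zero in place of rates at most $\varepsilon_2$. Each involves a bounded number of steps from a compact set of states. They therefore persist for small $\varepsilon_2$ and nearby $T$. At $T_E$ we have $f(\gamma)=\gamma$, and $f(u)<u$ for all other $u\in(1/N,1]$.

(a) Since $1/N<1/2<\gamma$, we have $f(1/2)<1/2$. Apply lemma 3.1. A zero-rate input at $l$ acts in the same way as a zero-rate input at any other output.

(b) The relation $E(\gamma-\gamma_2)=\gamma/\gamma_2$ and $\beta\ge\beta_0$ give

$$E(\beta-\gamma_2)\ge1/\gamma_2>2(N-1)\ge4. \tag{8}$$

If $w_l\ge1/2$, then $E(\hat w_l)\ge E((1+\beta)/2)$. By (8) this exceeds both $2E(1/2)$ and $2(N-2)$. By convexity, the other terms of the softmax denominator sum to at most $E(1/2)+N-2$. So the new weight exceeds $1/2$.

(c) Under $(l,\beta)$, any other weight $u$ is mapped to at most

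$$\chi(u)=\frac1{1+E(\beta-u)}.$$

This function is increasing, and it is convex for $u\le\beta$. We have $\chi(\gamma_2)<\gamma_2$ by (8), and $\chi(\beta)=1/2<\beta$. So $\chi(u)<u$ on $[\gamma_2,\beta]$.

On $[\beta,1]$ we have $\chi(u)\le1/2+\lambda(u-\beta)/4<u$. The last inequality can be checked at the two endpoints, since $\lambda(1-\beta)<\lambda(1-\gamma)<2$ by (1). Thus $\chi^{n_0}(1)<\gamma_2$ for some $n_0$.

Next suppose that all weights other than $w_l$ are at most $u<\gamma_2$. By lemma 3.3 with $\varepsilon=0$, after a zero-rate input they are at most

$$\frac{1-f(1-(N-1)u)}{N-1}<\gamma_2 .$$

Iterate this $Nn_0$ times, and choose $z<\gamma_2$ strictly above all the resulting bounds.

(d) By lemma 3.1 the final weight is at most $f^{n_1}(f_{\varepsilon_1}(f^{n_1}(1)))$. Now $f^n(1)\to\gamma$ and $f_{\varepsilon_1}(\gamma)<\gamma$. Moreover $f^n(u)\to1/N$ for each $u\in(1/N,\gamma)$. So the bound is below $1/2$ for large $n_1$. *Q.E.D.*

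From now on "firm" means $z$-firm. A firm unit is committed, since $1-(N-1)z>\gamma$. By theorem 4.1 we can choose $\varepsilon_0$ so small that, for $\varepsilon<\varepsilon_0$, lemma 6.2 applies at all temperatures near $T_*(N,\varepsilon)$, and $z<b_*$.

By (a), only a winner can acquire a commitment. Together with (b) and (R1) this gives the following observation.

**(O)** Presenting an output that is not vacant creates no commitment, and the output does not become vacant.

**Lemma 6.3** *Under the assumptions of theorem 6.1, there are $n_*$ and $p_*>0$ such that the following holds for all $T$ near $T_*$. From any state that holds no solution, and for any solution $\sigma$, the state $n_*$ steps later is firm for $\sigma$ with probability at least $p_*$.*

Proof: The rule has finitely many outcomes, with probabilities independent of $T$. It therefore suffices to exhibit a possible sequence of steps of a fixed length.

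We will use the fact that a vacant output can be given exactly one committed unit within $(N+1)n_0$ presentations. Until a unit commits, $\mathcal A$ changes only by losing commitments, and so at most $N$ times. Between changes we can repeat the same winner, and (c) applies. Further presentations keep exactly one unit committed there, by (O).

*Stage 1: an output with one committed unit.* If some output has exactly one committed unit, call it $j_0$. Otherwise at least $\lceil N/2\rceil\ge2$ outputs are vacant. Fill one of them as above and call it $j_0$. In both cases no solution is held.

*Stage 2: erasing commitments.* Let $k$ be the number of commitments to outputs other than $j_0$. While $k\ge2$, perform the following round.

First present $j_0$ for $n_1$ steps. By (O), still no solution is held.

Next present an output $j\ne j_0$ once. Choose a vacant output if there is one. Otherwise $\mathcal A$ is a permutation with a conflict, and we choose $j\ne j_0$ involved in that conflict. In both cases $j$ is not settled. By (R2) we can arrange that the winner and neighborhood include two of the units committed outside $\{j_0,j\}$, or all of them if there are fewer. These units receive rates of at least $\varepsilon_1$.

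Finally present $j_0$ for $n_1+(N+1)n_0$ steps, so that it again has exactly one committed unit. By (d) and (a), the selected commitments have now been erased.

If $j$ was vacant, at most one commitment outside $j_0$ was created. The new value of $k$ is then at most $\max(k-2,0)+1$. If $j$ was not vacant, none was created and at least one was erased. So each round lowers $k$. It ends with $k\le N-2$, and hence with no solution held. After at most $N$ rounds we have $k\le1$.

*Stage 3: a single commitment.* Let $i_0$ be the unit committed to $j_0$. Suppose that there is a second commitment $(i_1,j_1)$. By (C) there is $j_2\ne j_0$ such that $(i_0,j_2)$ is compatible with $(i_1,j_1)$. In particular $j_2\ne j_1$, so $j_2$ is vacant.

Present $j_0$ for $n_1$ steps. Then present $j_2$ for $n_0+n_1+1$ steps with winner $i_0$, placing $i_1$ in the first neighborhood. Conditions (R1) and (R2) allow this. By (a), (c) and (d), unit $i_0$ is now the only committed unit.

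Further presentations of its output preserve this situation. We use them to make the total length of the sequence equal to a fixed number.

*Stage 4: building $\sigma$.* Present $\sigma(i_0)$ for $n_0$ steps with winner $i_0$. Then, for each other unit $i$ in turn, present $\sigma(i)$ for $n_0$ steps with winner $i$. After the first block all commitments belong to $\sigma$, so (R1) permits each of these winners. By (c), the final state is firm for $\sigma$. *Q.E.D.*

Proof of theorem 6.1: Suppose that a solution is held, and present each output $n_0$ times in turn. If the solution is held throughout, the final state is firm for it, by (c). Otherwise, by (O), the network passes through a state that holds no solution, and lemma 6.3 applies. So from any state, the time to reach a firm state of some solution has a geometric tail, uniformly for $T$ near $T_*$.

While a solution is held, all outputs are settled. By (R1) and (R3), $\varepsilon(\sigma)=\varepsilon$ for every solution $\sigma$.

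1. For $T\le T_*$ choose a retaining equilibrium $\mathbf v(T)$ with $x>1/2$. By compactness and uniqueness, $\mathbf v(T)\to\mathbf v_*$ as $T\uparrow T_*$. Its coordinate $b$ therefore exceeds $z$ for $T$ near $T_*$. Firm units then lie in $\mathcal D(\mathbf v(T))$, and the proof of theorem 4.3 shows that the solution is held forever.

2. Let $s_1$ be the first time at which the state is firm for a solution. Given such a time $s_k$, with solution $\sigma_k$, let $t_k$ be the first later time at which $\sigma_k$ is not held. Let $s_{k+1}$ be the first time, not earlier than $t_k+n_*$, at which the state is firm for a solution.

   By (O), no solution is held at time $t_k$. Conditionally on the past at $t_k$, each solution therefore equals $\sigma_{k+1}$ with probability at least $p_*$. The conditional mean of $s_{k+1}-t_k$ is bounded uniformly in $T$. By theorem 5.1, conditionally on the past at $s_k$, the mean of $t_k-s_k$ is within a constant factor of $\Lambda_{\sigma_k}$.

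   Consider the cycle from $t_k$ to $t_{k+1}$, conditionally on the past at $t_k$. The mean time spent at a given solution $\sigma$ is within a constant factor of $\Lambda_\sigma$. The mean time spent at no solution lies between 1 and a constant. The mean length of the cycle is within a constant factor of $\Lambda$. None of these constants depends on $T$.

   For fixed $T$, all these times have uniformly geometric tails. The strong law for martingale differences gives the corresponding bounds for averages over cycles. The length of the $k$-th cycle is almost surely $o(k)$, so the bounds extend to all times $t$. In particular every solution occurs in infinitely many cycles, and it is left in each of them.

*Q.E.D.*

### 6.3 Illustrative example

For $N$-queens, units are rows and outputs are columns. Cells conflict if they share a column or a diagonal. A queen attacks at most three cells of any other row, so (C) holds for $N\ge5$.

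For Hamiltonian cycle, units are positions on the cycle and outputs are vertices. Besides the conflicts at a common vertex, cells at consecutive positions conflict unless their vertices are adjacent. Condition (C) holds for every Hamiltonian graph.

Let $\nu(i,j)$ count the commitments of other units that conflict with $(i,j)$, as in the min-conflicts heuristic (Minton et al., 1992). Take $L=N-1$, the winner rate $\beta$, and

$$V(i,j)=N\cdot\mathbf 1\{i\text{ is not committed to }j\}+\nu(i,j),\qquad\eta_i=\varepsilon+\rho\,\frac{V(\text{winner},j)}{V(i,j)}\ \text{ for the neighbors}.$$

The winner is an exact minimizer of the cost. Each neighbor learns according to its quality relative to the winner. Since $\nu\le N-1$, condition (R1) holds. The winner's cost is zero precisely when $j$ is settled. So (R3) holds with $\rho=\varepsilon_2/2$ and $\varepsilon_1=\rho/(2N)$, and theorem 6.1 applies for small $\varepsilon$.

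For $2\le L<N-1$, conditions (R1) and (R2) hold if the coefficient $N$ is replaced by $2N$ and independent noise, uniform on $[0,N]$, is added to the costs before ranking. Noisy costs were used in SONN by Kwok and Smith (2004). The neighbor rates can then be taken to be $\varepsilon$ at settled outputs and $\varepsilon_1$ elsewhere.

For $N=8$, numerical evaluation gives $T_E\approx0.235$, $\beta_0\approx0.79$, $T_*(8,0.1)\approx0.229$ and $T_*(8,0.3)\approx0.204$. The last two values illustrate theorems 4.3 and 5.1. We do not claim that these rates are small enough for theorem 6.1.

## 7 Discussion

The results explain why the autonomous softmax map predicts the critical temperature of a strongly driven network. For large $N$ and fixed $\varepsilon$, the correction due to competing updates is only $N^{-(1-\varepsilon)+o(1)}$. For fixed $N$ the correction can be substantial. Indeed, lemma 4.2 shows that $T_*(N,\varepsilon)\to0$ as $\varepsilon\to1$.

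The neighborhood has two functions in the search of theorem 6.1. At a solution it supplies the weak competing updates that make escape possible below $T_E$. Escape requires one long uninterrupted run, which is why solutions last so long. Away from a solution, the stronger cooperation at unsettled outputs erases commitments on a time scale that stays bounded as $T\downarrow T_*$. This separation of time scales concentrates the network on exact solutions without any annealing. Formula (7) also shows that a larger neighborhood shortens lifetimes by a factor of order $L^{\tau(T)}$. This is consistent with the reported need for larger neighborhoods in larger problems (Kwok and Smith, 2005; Tiňo, 2007), although it does not determine an optimal $L$.

The theory has limits. The constants in theorem 6.1 depend on the problem, and we make no claim of polynomial running time. That theorem uses decoded costs and neighbor rates that are small in terms of $N$, whereas theorems 4.3 and 5.1 allow any competing rate below 1. Our escape results use sampling with replacement, since presenting the outputs in shuffled order would forbid long runs. Finally, we have not derived the power laws and $1/f$ spectra reported by Kwok and Smith (2005). Under the assumptions of theorem 5.1 the lifetime has a geometric tail at every fixed $T>T_*$, so a power law could only describe a finite range of times.

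## 8 Conclusion

We have analyzed SONN with both its Hebbian and its renormalization steps in place. A majorization inequality identifies the most damaging input sequence and leads to the temperature (3). For any cost function and competing rates at most $\varepsilon<1$, the loss of permanent assignments takes place between this temperature and the first softmax bifurcation. For stationary rules, (3) is the exact critical temperature, and the lifetime law above it has the explicit constant (5). For the conflict problems and rules of section 6, the network performs intermittent search just above the critical temperature: one run visits every solution, and the fraction of time spent elsewhere vanishes as the temperature approaches $T_*$.

## References

C. Grebogi, E. Ott, and J.A. Yorke. Super persistent chaotic transients. *Ergodic Theory and Dynamical Systems*, 5:341–372, 1985.

F. Guerrero, S. Lozano, K.A. Smith, D. Canca, and T. Kwok. Manufacturing cell formation using a new self-organizing neural network. *Computers & Industrial Engineering*, 42:377–382, 2002.

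Z. Jonke, S. Habenschuss, and W. Maass. A theoretical basis for efficient computations with noisy spiking neurons. arXiv:1412.5862, 2014.

Y.A. Kuznetsov. *Elements of Applied Bifurcation Theory*. Springer, third edition, 2004.

T. Kwok and K.A. Smith. A noisy self-organizing neural network with bifurcation dynamics for combinatorial optimization. *IEEE Transactions on Neural Networks*, 15(1), 2004.

T. Kwok and K.A. Smith. Optimization via intermittency with a self-organizing neural network. *Neural Computation*, 17:2454–2481, 2005.

A.W. Marshall, I. Olkin, and B.C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

S. Minton, M.D. Johnston, A.B. Philips, and P. Laird. Minimizing conflicts: a heuristic repair method for constraint satisfaction and scheduling problems. *Artificial Intelligence*, 58:161–205, 1992.

H. Mostafa, L.K. Müller, and G. Indiveri. Rhythmic inhibition allows neural networks to search for maximally consistent states. arXiv:1503.02777, 2015.

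Y. Pomeau and P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 74:189–197, 1980.

K.A. Smith. Solving the generalized quadratic assignment problem using a self-organizing process. In *Proceedings of the IEEE International Conference on Neural Networks*, volume 4, pages 1876–1879, 1995.

P. Tiňo. Equilibria of iterative softmax and critical temperatures for intermittent search in self-organizing neural networks. *Neural Computation*, 19(4):1056–1081, 2007.

P. Tiňo (ms.). Bifurcation structure of equilibria of adaptation dynamics in self-organizing neural networks. Manuscript, School of Computer Science, University of Birmingham.

H. Zmarrou and A.J. Homburg. Bifurcations of stationary measures of random diffeomorphisms. *Ergodic Theory and Dynamical Systems*, 27:1651–1692, 2007.
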